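# Marginal versus auxiliary Particle-MALA: what integrating out the auxiliary variables can gain and lose

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corenflos and Finke (2024) obtain *Particle-MALA* from *Particle-aMALA* by integrating out Gaussian auxiliary variables. They leave open whether the difference between the two fades as the number of proposals, $N$, grows. We show that the answer depends on the time horizon, $T$.

If $T=1$ and $N\ge2$, the total-variation distance between the kernels, averaged over the target, is $O(\log N/N)$ uniformly in the target, dimension and step size, and this order is attained. Furthermore, if the marginal kernel has a spectral gap, then the auxiliary kernel converges for bounded functions at every polynomial degree below $N^2-1$. Degree $4N^2+2$ can fail.

If $T\ge2$, either algorithm can be arbitrarily better than the other, even after tuning. In isotropic linear-Gaussian models, suitably tuned Particle-MALA tends to an exact sampler as $N\to\infty$, whilst strong correlation between the last two states keeps Particle-aMALA slow for all $N$ and all step sizes. Conversely, for each $N\ge2$, we construct a smooth scalar two-step model in which tuned Particle-aMALA has a spectral gap bounded below by an absolute constant, but Particle-MALA has gap at most $N^{-N}$ for all step sizes. The gain comes from the backward kernel and the loss from the weights. We give a valid algorithm which keeps this gain and avoids this loss.

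## 1 Introduction

### 1.1 Feynman–Kac models

We compare Markov chain Monte Carlo (MCMC) kernels which target $\pi:=\pi_T$, where

$$
\pi_t(x_{1:t})\propto\prod_{s=1}^tQ_s(x_{s-1:s}),\qquad Q_s(x_{s-1:s})=M_s(x_s|x_{s-1})\,G_s(x_{s-1:s}).
$$

The states lie in $\mathbb R^D$. The transition densities $M_s$ and the potentials $G_s$ are positive and differentiable. Quantities with time index $0$ are dropped. In a state-space model, $G_s$ is the likelihood of the $s$th observation and $\pi$ is the smoothing distribution.

### 1.2 Integrating out auxiliary variables

**Single-proposal methods.** A proposal of the Metropolis-adjusted Langevin algorithm (MALA) can be drawn in two stages: a noisy gradient step to a point $u$, followed by a second Gaussian perturbation. The acceptance ratio may condition on $u$ or integrate it out. Titsias and Papaspiliopoulos (2018, Proposition 1) show that the second choice is better in the Peskun order; see also Andrieu and Vihola (2016).

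**Conditional sequential Monte Carlo.** Corenflos and Finke (2024) carry both choices over to conditional sequential Monte Carlo (Andrieu et al., 2010) with backward sampling (Whiteley, 2010). Their construction builds on Tjelmeland (2004), Finke and Thiery (2023) and Corenflos and Särkkä (2023). They introduce the marginal algorithm, Particle-MALA, as an improvement on the auxiliary one, Particle-aMALA. However, their experiments show little difference, and they ask whether it decreases with $N$ (Section 5.4 therein).

**Existing theory for many proposals.** Pozza and Zanella (2024) bound the speed-up of multi-proposal kernels over a single Metropolis–Hastings proposal. Glatt-Holtz et al. (2026) derive limits of such kernels as $N\to\infty$ for a fixed target. Chopin and Singh (2015) and Corenflos (2026) compare backward passes for a fixed weighting of the particles. We know of no earlier target-free rate for the difference between the marginal and auxiliary algorithms, and of no theoretical comparison between them for $T>1$.

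### 1.3 Contributions

Section 3 treats $T=1$, where marginalisation changes only the weights.

* **Distance between the kernels.** Proposition 1 shows that the worst-case difference has exact order $\log N/N$.
* **Convergence rates.** Proposition 2 shows that a spectral gap for the marginal kernel yields polynomial convergence of the auxiliary kernel. The best degree that can be guaranteed has order $N^2$.

Section 4 treats $T\ge2$, where marginalisation also changes the backward kernel.

* **Collapsed Particle-aMALA.** We combine the auxiliary weights with the marginal backward kernel. Proposition 3 shows that this is valid and compares it with Particle-aMALA in every model.
* **Unbounded gain.** Proposition 4 shows that the difference need not vanish as $N\to\infty$, even in linear-Gaussian models.
* **Unbounded loss.** Proposition 5 shows that the marginal weights can raise the inverse spectral gap to the power $N$.

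**Table 1.** The effect of marginalising in Particle-MALA, for $N\ge2$.

| Setting | Result | Proposition |
|---|---|---|
| $T=1$, worst case over targets | averaged distance of order $\log N/N$ | 1 |
| $T=1$, marginal kernel has a gap | guaranteed polynomial degree between $N^2-1$ and $4N^2+2$ | 2 |
| $T\ge2$, linear-Gaussian, $N\to\infty$ | gain can be arbitrarily large | 4 |
| $T=2$, a model depending on $N$ | gap falls from a constant to at most $N^{-N}$ | 5 |

The proofs are collected in the appendix.

## 2 Existing methodology

### 2.1 Particle-aMALA and Particle-MALA

For step sizes $\delta_t>0$, write $h_t:=\delta_t/2$ and

$$
g_t(x_{t-1:t}):=\nabla_{x_t}\log Q_t(x_{t-1:t}),\qquad K_t(u|x_{t-1:t}):=\mathrm N\big(u;\,x_t+h_tg_t(x_{t-1:t}),\,h_tI\big).
$$

Both methods have the following form. The choice $\chi=1$ gives the forced move (Liu, 1996) used by Corenflos and Finke, and $\chi=0$ switches it off. All our results hold for either value.

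> **Algorithm 1.** Given the reference path $x_{1:T}$:
>
> 1. For $t=1,\dots,T$:
>    - (a) draw $k_t$ uniformly from $\{0,\dots,N\}$, and set $x_t^{k_t}:=x_t$ and $a_{t-1}^{k_t}:=k_{t-1}$;
>    - (b) draw $u_t\sim K_t(\cdot|x_{t-1:t})$;
>    - (c) independently for $n\ne k_t$, draw $a_{t-1}^n\sim W_{t-1}$ and $x_t^n\sim\mathrm N(u_t,h_tI)$;
>    - (d) compute the weights and normalise them to a probability vector $W_t$.
> 2. For $n\ne k_T$, set $l_T:=n$ with probability $W_T^n/\{1-\chi\,(W_T^n\wedge W_T^{k_T})\}$. Otherwise, set $l_T:=k_T$.
> 3. For $t=T-1,\dots,1$, draw $l_t=i$ with probability proportional to $W_t^i\,B_{t+1}(x_t^i,x_{t+1}^{l_{t+1}})$.
> 4. Return $\tilde x_{1:T}:=(x_1^{l_1},\dots,x_T^{l_T})$.

Below, $Q_t$ and $g_t$ are evaluated at the $n$th particle and its ancestor, and $\bar x_t$ is the mean of the $N+1$ particles. **Particle-aMALA**, with kernel $P_{\rm aux}$, uses

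$$
\log w_t^n=\log Q_t+g_t^{\mathsf T}(u_t-x_t^n)-\tfrac{h_t}2|g_t|^2,\qquad B_t=Q_t\,K_t(u_t|\cdot).\tag{1}
$$

**Particle-MALA**, with kernel $P_{\rm mar}$, uses

$$
\log\bar w_t^n=\log Q_t+g_t^{\mathsf T}(\bar x_t-x_t^n)-\tfrac{Nh_t}{2(N+1)}|g_t|^2,\qquad B_t=Q_t.\tag{2}
$$

Corenflos and Finke (2024, Sections 3.1–3.2 and Appendix D) prove that both kernels are $\pi$-invariant. Under Particle-aMALA in stationarity, $(\tilde x_{1:T},u_{1:T})$ has the same law as $(x_{1:T},u_{1:T})$.

We will often use that the probability of selecting $n\neq k_T$ in Step 2 lies between

$$
W_T^n\qquad\text{and}\qquad1\wedge(W_T^n/W_T^{k_T}).\tag{3}
$$

### 2.2 Measures of efficiency

For a $\pi$-invariant kernel $P$, with $x\sim\pi$ and $\tilde x\sim P(x,\cdot)$, define

$$
\mathcal E(P,f):=\tfrac12\mathbb E\big[(f(\tilde x)-f(x))^2\big],\qquad\operatorname{Gap}(P):=\inf_f\frac{\mathcal E(P,f)}{\operatorname{Var}_\pi f}.
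$$

The infimum is over non-constant $f\in L^2(\pi)$. Thus $1-\operatorname{Gap}(P)$ is the supremum of the lag-one autocorrelations. For reversible $P$, this is the usual right spectral gap. We also write

$$
d(P,P'):=\int\pi(\mathrm dx)\,\|P(x,\cdot)-P'(x,\cdot)\|_{\rm TV}.
$$

Unless stated otherwise, $c,C>0$ are absolute constants which may change from line to line.

## 3 Marginalisation for a single time step

### 3.1 Setting

Let $T=1$ and $N\ge2$. We allow the more general proposal

$$
u\sim\mathrm N(x+\phi(x),hI),\qquad x^n|u\sim\mathrm N(v+Au,hA)\ \text{ independently}.\tag{4}
$$

Here $\phi$ is any measurable function, $v\in\mathbb R^D$, and $A$ is symmetric with eigenvalues in $[a,1]$ for some $a>0$. The target $\pi$ is any positive density.

The auxiliary weight of particle $n$ is the joint density of $u$ and all particles when $n$ is the reference. The marginal weight is its integral over $u$. This covers three pairs of algorithms from Corenflos and Finke (2024):

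* Particle-aMALA and Particle-MALA, with $A=I$;
* Particle-aGRAD and Particle-mGRAD, with $A=(\Sigma+hI)^{-1}\Sigma$ for the prior covariance $\Sigma$;
* Particle-aPCNL and Particle-PCNL, with $A=(1+h)^{-1}I$ after whitening the prior.

Our bounds involve

$$
\varepsilon:=\frac{1+a}{1+Na},
$$

which equals $2/(N+1)$ for Particle-MALA.

### 3.2 Distance between the kernels

**Proposition 1 (sharp rate).** *Let $T=1$ and $N\ge2$.*

1. *In the setting of (4), $d(P_{\rm mar},P_{\rm aux})\le C\varepsilon\log N$.*
2. *For all sufficiently large $N$, there is a smooth positive density on $\mathbb R$ for which Particle-MALA and Particle-aMALA with $\delta=2$ satisfy $d(P_{\rm mar},P_{\rm aux})\ge c\log N/N$.*

Part 1 needs no assumption on the gradient. Conditioning on $u$ adds much noise to the weight ratio of two particles only if their drifts differ greatly. In that case, the other $N-1$ particles already reveal which of the two is the reference, so the marginal algorithm rarely moves between them either.

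### 3.3 Inheritance of convergence rates

**Proposition 2 (polynomial convergence).** *Let $T=1$ and $N\ge2$.*

1. *In the setting of (4), assume that $\operatorname{Gap}(P_{\rm mar})>0$. For every $0<r<4(1-\varepsilon)/\varepsilon^2$, there is a constant $C_r$, depending only on $r,N,a$ and this gap, such that*

   $$
   \operatorname{Var}_\pi(P_{\rm aux}^nf)\le C_r\,n^{-r}\quad\text{for all }n\ge1\text{ and all measurable }f\colon\mathbb R^D\to[0,1].\tag{5}
   $$

   *For Particle-MALA, the range is $r<N^2-1$.*
2. *For $\pi=\mathrm N(0,1)$ and $\delta=2+2/N$, Particle-MALA has a positive gap, but Particle-aMALA does not satisfy (5) with $r=4N^2+2$ for any constant.*

### 3.4 Relationship with other results

Pseudo-marginal algorithms are known to inherit polynomial rates under moment conditions on their noise (Andrieu and Vihola, 2015; Andrieu et al., 2022). Our proof uses a weak Poincaré inequality, as the latter work does. Here, however, the noise variance may be unbounded over the state space and nothing is assumed about it.

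The example behind Part 2 of Proposition 1 uses the fact that estimating a known proposal parameter can improve importance sampling (Henmi et al., 2007). In our case, $\bar x$ estimates $u$.

## 4 Marginalisation for multiple time steps

### 4.1 Collapsed Particle-aMALA

Equations (1) and (2) differ both in the weights and in $B_t$. These two changes can be separated.

> **Algorithm 2 (collapsed Particle-aMALA).** Run Algorithm 1 with the weights from (1) and with $B_t=Q_t$.

Write $P_{\rm col}$ for the resulting kernel. Its backward pass needs no gradient evaluations.

**Proposition 3 (validity and comparison).** *For any model, any $N,T\ge1$ and any common step sizes, $P_{\rm col}$ is $\pi$-invariant and*

$$
\mathcal E(P_{\rm col},f)\ge\frac{\mathcal E(P_{\rm aux},f)}{20T^2}\qquad\text{for all }f\in L^2(\pi).
$$

Validity follows by viewing the backward pass as a partially collapsed Gibbs sampler (van Dyk and Park, 2008), as in Lindsten et al. (2014) and Finke et al. (2016).

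### 4.2 Gains from the backward kernel

Call a model *isotropic linear-Gaussian* if

$$
M_t(x_t|x_{t-1})=\mathrm N(x_t;F_tx_{t-1}+b_t,\lambda_tI),\qquad G_t(x_t)=\mathrm N(y_t;x_t,\lambda_t'I),
$$

with scalar $F_t$ and $\lambda_t,\lambda_t'>0$. Let $v_t$ be the variance of one coordinate of $x_t$ under $\pi_t$. Let $\varrho$ be the correlation under $\pi$ between matching coordinates of $x_{T-1}$ and $x_T$.

**Proposition 4 (unbounded gain).** *Fix an isotropic linear-Gaussian model with $T\ge2$ and $\varrho\neq0$.*

1. *If $\delta_t=2v_t$ for all $t$, then for every $f\in L^2(\pi)$, both $P_{\rm mar}f$ and $P_{\rm col}f$ converge to $\pi(f)$ in $L^2(\pi)$ as $N\to\infty$.*
2. *For all $N$ and all step sizes, $\operatorname{Gap}(P_{\rm aux})\le\{(1-\varrho^2)^{-1/2}-1\}^{-1}$.*

For instance, fix $T$ and take $F_t=\lambda_t'=\lambda_1=1$ and $\lambda_t=\lambda$ for $t\ge2$. The bound in Part 2 is then $O(\lambda^{1/2})$ as $\lambda\to0$.

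The test function behind Part 2 does not depend on $N$. Hence, whenever $\varrho^2>3/4$, the distance $d(P_{\rm mar},P_{\rm aux})$ at the step sizes of Part 1 stays bounded away from zero as $N\to\infty$.

### 4.3 Losses from the weights

**Proposition 5 (unbounded loss).** *For every $N\ge2$ and $0<p\le1/N$, there is a model with $D=1$, $T=2$, standard normal $M_1$ and $M_2$, and smooth, positive, bounded potentials, in which:*

1. *for $\delta_1=\delta_2=2$, we have $P_{\rm col}=P_{\rm aux}$ and $\operatorname{Gap}(P_{\rm aux})\ge cNp$;*
2. *for all $\delta_1,\delta_2>0$, we have $\operatorname{Gap}(P_{\rm mar})\le p^N$.*

*Moreover, for $\delta_1=2$, Particle-MALA changes $x_2$ with stationary probability at most $p^N$.*

Taking $p=1/N$ separates a constant gap from $N^{-N}$. Letting $p\to0$ shows that the loss is unbounded for each fixed $N\geq 2$.

The cause is the factor $N/(N+1)$ in (2). Relative to (1), it rewards a particle with gradient $g$ by $\exp\{h|g|^2/(2N+2)\}$. Steep regions which the next potential rules out can therefore attract all the resampled ancestors, after which the next state can hardly move.

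## 5 Conclusion

### 5.1 Summary

For one time step, integrating out the auxiliary variable changes the Particle-aMALA kernel by at most order $\log N/N$ on average, whatever the target. For longer horizons, it makes two separate changes, and each can have an unbounded effect. Algorithm 2 adopts only the change to the backward kernel. It keeps the gain in Proposition 4 and avoids the loss in Proposition 5.

### 5.2 Limitations

Our results for $T\ge2$ concern the Particle-MALA pair with multinomial resampling. Part 1 of Proposition 4 gives no rate, and the number of particles needed may be very large.

The model in Proposition 5 is artificial. It depends on $N$, has large gradients, and its second potential depends on $x_1$. The slowdown at $\delta_1=2$ occurs in the bulk of the target, but the other values of $\delta_1$ are excluded through the tails.

We do not claim that Algorithm 2 is always as good as Particle-MALA.

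### 5.3 Extensions

It remains open whether the factor $T^2$ in Proposition 3 can be removed, and where the optimal degree in Proposition 2 lies between $N^2-1$ and $4N^2+2$.

## A Preliminaries for $T=1$

Throughout the appendix, $\gamma$ is the standard normal density and $Z$ is a standard normal variable. In Appendices A–C, subscripts index particles.

### A.1 Joint laws

By rescaling, we may take $h=1$ in (4). Let $K(x,u)$ and $M'(u,x)$ be the two densities in (4), and set

$$
\omega_n:=\pi(x_n)K(x_n,u)\prod_{j\ne n}M'(u,x_j),\qquad\bar\omega_n:=\int\omega_n\,\mathrm du.
$$

The normalised weights are $W_n\propto\omega_n$ and $\bar W_n\propto\bar\omega_n$.

Let $\mathbb P$ be the law with density $\omega_0$. Under it, $x_0\sim\pi$ and

$$
u=x_0+\phi(x_0)+\xi_0,\qquad x_n=v+Au+A^{1/2}\xi_n\quad(n\ge1),
$$

with independent standard normal vectors $\xi_n$.

Let $\mathbb P_*$ be the law under which the reference has a uniform index $k$. Then $W$ is the law of $k$ given $(x_{0:N},u)$, and $\bar W=\mathbb E_*[W|x_{0:N}]$. For any permutation-equivariant family $F_{kn}\geq0$,

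$$
\mathbb E_*\sum_{k\ne n}W_kF_{kn}=N\,\mathbb E F_{01}.\tag{6}
$$

If $F$ does not involve $u$, we may replace $W_k$ by $\bar W_k$ in (6). Symmetric functions of the particles have the same law under $\mathbb P$ and $\mathbb P_*$.

### A.2 Weight ratios

Write $x:=x_0$, $y:=x_1$, $R:=\omega_1/\omega_0$ and $\bar R:=\bar\omega_1/\bar\omega_0$. With $q(x,y):=\int K(x,u)M'(u,y)\,\mathrm du$ and $\Delta:=\phi(y)-\phi(x)$, define

$$
\ell:=\log\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)},\quad\tau^2:=\Delta^{\mathsf T}(I+A)^{-1}\Delta,\quad\sigma^2:=\Delta^{\mathsf T}(I+NA)^{-1}\Delta,\quad\bar\tau^2:=\tau^2-\sigma^2.
$$

Then $\mathbb Ee^\ell=1$. Since $(I+A)(I+NA)^{-1}\preceq\varepsilon I$, we also have $\sigma^2\le\varepsilon\tau^2$.

**Lemma 1.** *The following hold under $\mathbb P$.*

1. *The function $\log R$ is affine in $u$ with gradient $\Delta$. Given $(x,y)$, the vector $u$ is Gaussian with covariance $(I+A)^{-1}$, and*

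   $$
   \log R\sim\mathrm N(\ell-\tau^2/2,\tau^2),\qquad\log\bar R\sim\mathrm N(\ell-\bar\tau^2/2,\bar\tau^2).
   $$
2. *The densities $f_n:=\omega_n/\bar\omega_n$ in $u$ satisfy $\mathrm{KL}(f_0\|f_1)=\sigma^2/2$.*
3. *We have $\log R-\log\bar R=-\sigma^2/2+Y+Y'$. Here $Y$ is a function of $(x,y,u)$ which, given $(x,y)$, is centred Gaussian with variance at most $\varepsilon\sigma^2$. Given $(x,y,u)$, the variable $Y'$ is centred Gaussian with variance at most $\sigma^2$.*

**Proof.** The function $\log\{K(z,u)/M'(u,z)\}$ is the sum of $u^{\mathsf T}\phi(z)$, a function of $z$ and a function of $u$. Hence $\log R=\beta(x,y)+\Delta^{\mathsf T}u$ for some function $\beta$.

Given $x_{0:j}$, the vector $u$ is Gaussian with covariance $(I+jA)^{-1}$, and its mean $\hat u_j$ satisfies

$$
u-\hat u_j=(I+jA)^{-1}\Big(\xi_0-A^{1/2}\sum_{n=1}^j\xi_n\Big).
$$

Since $e^\ell=\mathbb E[R|x,y]$ and $\bar R=\mathbb E[R|x_{0:N}]$,

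$$
\ell=\beta+\Delta^{\mathsf T}\hat u_1+\tau^2/2,\qquad\log\bar R=\beta+\Delta^{\mathsf T}\hat u_N+\sigma^2/2.
$$

Given $(x,y)$, the increment $\hat u_N-\hat u_1$ is centred Gaussian with covariance $(I+A)^{-1}-(I+NA)^{-1}$. This gives Part 1. Part 2 follows from $f_1/f_0=R/\bar R$.

For Part 3, take $Y:=\Delta^{\mathsf T}(I+NA)^{-1}(\xi_0-A^{1/2}\xi_1)$, and let $Y'$ be the rest of $\Delta^{\mathsf T}(u-\hat u_N)$. The vector $\xi_0-A^{1/2}\xi_1$ has covariance $I+A$ and is independent of $(x,y)$. So $Y$ has conditional variance $\Delta^{\mathsf T}(I+NA)^{-2}(I+A)\Delta\le\varepsilon\sigma^2$. The variances of $Y$ and $Y'$ sum to $\sigma^2$. ∎

## B Proof of Proposition 1

### B.1 Proof of Part 1

Put $L:=(32\log N)^{1/2}$. We may assume that $\varepsilon L^2\le1$, since the claim is otherwise trivial. In particular, $1/N\le\varepsilon\le1/2$.

Let $\zeta$ be a fixed smooth increasing function on $[0,1]$ with $\zeta(s)=s/(1-s)$ for $s\le1/2$. Take a measurable test function $\psi(x,\tilde x)\in[0,1]$, write $\psi_{kn}:=\psi(x_k,x_n)$, and define

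$$
\Phi(W):=\sum_k\psi_{kk}W_k+\sum_{k\ne n}(\psi_{kn}-\psi_{kk})W_kW_n\{1+\chi\,\zeta(W_k\wedge W_n)\}.
$$

The stationary means of $\psi$ under the two kernels are $\mathbb E_*\Phi(W)$ and $\mathbb E_*\Phi(\bar W)$. The supremum of their difference over $\psi$ is $d(P_{\rm mar},P_{\rm aux})$.

**The smooth part.** For each pair, let $j(k,n)\in\{k,n\}$ be an index with the smaller value of $\bar W$. Define $\tilde\Phi$ like $\Phi$, with $W_{j(k,n)}$ in place of $W_k\wedge W_n$.

Then $\tilde\Phi(\bar W)=\Phi(\bar W)$, and the coefficients of $\tilde\Phi$ do not depend on $u$. Its second partial derivatives are bounded on the simplex by an absolute constant. Indeed, a mixed derivative involves two summands, and a pure one is bounded by $C\sum_nW_n$.

Expand $\tilde\Phi$ around $\bar W$. The linear term has conditional mean zero. Pinsker's inequality, the symmetry of mutual information and the convexity of $\mathrm{KL}$ give

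$$
\begin{aligned}
|\mathbb E_*\tilde\Phi(W)-\mathbb E_*\Phi(\bar W)|&\le C\,\mathbb E_*\|W-\bar W\|_1^2\le C\,\mathbb E_*\mathrm{KL}(W\|\bar W)\\
&\le C\,\mathbb E_*\sum_{k\ne n}\bar W_k\bar W_n\mathrm{KL}(f_k\|f_n)\le CN\,\mathbb E[\bar W_1\sigma^2].
\end{aligned}
$$

We have $N\mathbb E\bar W_1\le1$ and $\bar W_1\le\bar R^{1/2}$. By Lemma 1,

$$
\mathbb E[\bar R^{1/2}|x,y]=e^{\ell/2-\bar\tau^2/8}\le e^{\ell/2-\tau^2/16}.
$$

Also, $\mathbb Ee^{\ell/2}\le1$, and $\tau^2e^{-\tau^2/16}$ decreases for $\tau\ge L$. Splitting at $\tau=L$ gives

$$
N\,\mathbb E[\bar W_1\sigma^2]\le\varepsilon L^2+N\varepsilon L^2e^{-L^2/16}\le2\varepsilon L^2.
$$

This proves the claim for $\chi=0$.

**Pairs whose order changes.** For $\chi=1$, the functions $\Phi$ and $\tilde\Phi$ differ only through pairs which $W$ and $\bar W$ order differently. Since $\zeta$ is Lipschitz, (6) gives

$$
\mathbb E_*|\Phi(W)-\tilde\Phi(W)|\le CN\,\mathbb E\big[W_1(W_0-W_1)\mathbf 1\{R<1\le\bar R\}\big].\tag{7}
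$$

With $s:=|\log R|$, the integrand is at most $\min\{1,R^{1/2},W_0Rs\}$. The event $\{\tau>L\}$ therefore contributes at most $CNe^{-L^2/8}$. The event $\{|Y|>\sigma\}$ contributes at most $CNe^{-1/(2\varepsilon)}\le CNe^{-L^2/2}$. Both contributions are $O(\varepsilon)$.

Outside these events, $\sigma\le1$, and $R<1\le\bar R$ forces $\sigma>0$ and $s\le2\sigma+|Y'|$. Given $(x,y,u)$, the last inequality has probability at most $Ce^{-4s/\sigma}$. Define

$$
b(x,y,u):=(1\wedge R)\mathbf 1\{\tau\le L\},\qquad\Lambda(x,u):=(N-1)\,\mathbb E[b|x,u],\qquad F:=\frac b{1+\Lambda}.
$$

We have $W_0\le(1+S)^{-1}$ with $S:=\sum_{n\ge2}b(x,x_n,u)$. Given $(x,y,u)$, the variable $S$ is a sum of independent $[0,1]$-valued terms with total mean $\Lambda$. By the Chernoff bound, $S\le\Lambda/2$ has conditional probability at most $e^{-\Lambda/8}$. Hence $\mathbb E[W_0^2|x,y,u]\le C(1+\Lambda)^{-2}$.

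By the conditional Cauchy–Schwarz inequality, the rest of (7) is at most

$$
CN\,\mathbb E[Fse^{-2s/\sigma}]\le CN\,\mathbb E[F\sigma e^{-s/\sigma}],\tag{8}
$$

where the integrands are read as zero if $\sigma=0$.

**Ties are rare.** Fix $(x,y)$ with $0<\tau\le L$. Then $\log b$ is Lipschitz in $u$ with constant $|\Delta|\le2L$.

The derivative of $\log M'(u,x_1)$ in a unit direction of $u$ is, given $(x,u)$, centred Gaussian with variance at most one. Splitting at the level $L$, every directional derivative of $\Lambda$ is bounded in modulus by

$$
2L\Lambda+L\Lambda+N\,\mathbb E\big[|Z|\mathbf 1\{|Z|>L\}\big]\le3L(1+\Lambda).
$$

So $\log F$ is $5L$-Lipschitz in $u$.

Write $u=\hat u_1+(I+A)^{-1/2}\xi$ with $\xi$ standard normal. Then $\log R=\ell-\tau^2/2+\tau Z$, where $Z$ is the component of $\xi$ along a fixed unit vector. The function $z\mapsto\log\mathbb E[F|x,y,Z=z]$ is again $5L$-Lipschitz.

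Put $m(z):=\gamma(z)\,\mathbb E[F|x,y,Z=z]$. On the interval of length $1/L$ which starts at $z$ and points towards the origin, $m$ is at least $c\,m(z)$. Therefore $\sup m\le CL\,\mathbb E[F|x,y]$, and

$$
\mathbb E[F\sigma e^{-s/\sigma}|x,y]\le\frac{2\sigma^2}{\tau}\sup m\le C\varepsilon L^2\,\mathbb E[F|x,y].
$$

Finally, $N\mathbb EF=\frac N{N-1}\mathbb E[\Lambda/(1+\Lambda)]\le2$. So (8) is at most $C\varepsilon L^2$. ∎

### B.2 Proof of Part 2

Let $s:=(\log N)^{1/2}/10$, $I_0:=[0,1]$ and $I_1:=[s,s+1]$, with $N$ large. Let $\pi$ be the equal mixture of $\gamma$ conditioned on $I_0$ and $\gamma$ conditioned on $I_1$. Take $h=1$ and $\phi(x)=-x$. We smooth $\pi$ at the end.

Now $u\sim\mathrm N(0,1)$ is independent of $x_0$. With $\theta:=u-\bar x$, the weights can be taken as

$$
w_n=\frac{\pi(x_n)}{\gamma(x_n-u)},\qquad\bar w_n=w_n\exp\Big(x_n\theta+\frac{x_n^2}{2(N+1)}\Big).\tag{9}
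$$

Here $\theta=(u-x_0-\sum_{n\ge1}\xi_n)/(N+1)$, so $\sqrt N\theta\Rightarrow\mathrm N(0,1)$.

Take $\psi=\mathbf 1_{I_0\times I_1}$. Let $p$ and $\bar p$ be the total weight on $I_1$ under $W$ and $\bar W$. Then $\Phi(W)=p(1-p)+\chi X(W)$, where

$$
X(W):=\sum_{x_k\in I_0,\,x_n\in I_1}W_kW_n\,\zeta(W_k\wedge W_n)\le2\sum_kW_k^2.
$$

Since $\bar p=\mathbb E_*[p|x_{0:N}]$,

$$
\mathbb E_*\Phi(\bar W)-\mathbb E_*\Phi(W)=\mathbb E(p-\bar p)^2+\chi\,\mathbb E[X(\bar W)-X(W)].\tag{10}
$$

**The main term.** Given $u$, each $w_n\mathbf 1\{x_n\in I_j\}$ with $n\ge1$ has mean $1/2$. All weights are at most $e^{s+1}/\gamma(|u|+s+1)$, which is below $\sqrt N$ for large $N$. By Chebyshev's inequality, $p\to1/2$ in probability.

By (9),

$$
\operatorname{logit}\bar p-\operatorname{logit}p=s\theta+O(|\theta|+s^2/N).
$$

Thus $\sqrt N(\bar p-p)/s\Rightarrow\mathrm N(0,1/16)$. Fatou's lemma gives $\mathbb E(p-\bar p)^2\ge c\log N/N$ for large $N$.

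**The forced-move term.** On the interval containing $x_0$, we have $w_n/w_0\ge e^{-|u|}$. Each proposal falls in that interval with probability at least $\gamma(|u|+s+1)$. Since $\mathbb E[1/(1+\mathrm{Bin}(N,\rho))]\le1/(N\rho)$,

$$
\mathbb E[W_0|x_0,u]\le\frac{e^{|u|}}{N\gamma(|u|+s+1)}.
$$

Integrate over $|u|\le b:=(2\log N)^{1/2}$ and bound $W_0$ by one elsewhere. For large $N$, this gives

$$
\mathbb E\sum_kW_k^2=\mathbb EW_0\le\frac2N+\frac{2b}Ne^{(s+2)b+(s+1)^2/2}\le N^{-3/4}.
$$

By (9), outside an event of probability $o(1/N)$, all non-zero weights satisfy $|\log(\bar W_n/W_n)|\le N^{-1/3}$. There, $|X(\bar W)-X(W)|\le CN^{-1/3}X(W)$. Hence the last term in (10) is $o(1/N)$.

**Smoothing.** Fix $N$. Take $\pi_j\propto\gamma\rho_j$, where the $\rho_j$ are smooth, positive and uniformly bounded. Let $\rho_j$ equal $\pi/\gamma$ on $I_0\cup I_1$ and $1/j$ at distance more than $1/j$ from this set.

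Then $\pi_j\to\pi$ pointwise and in total variation. For almost every $x$, eventually $(\log\pi_j)'(x)=-x$. By dominated convergence, the stationary probability of a move from $I_0$ to $I_1$ converges under both kernels. The lower bound thus holds for $\pi_j$ with $j$ large. ∎

## C Proof of Proposition 2

### C.1 Proof of Part 1

In this subsection, constants may depend on $r,N,a$ and $\operatorname{Gap}(P_{\rm mar})$. Define

$$
\alpha(x,y):=\mathbb E[1\wedge R|x,y],\qquad\bar\alpha(x,y):=\mathbb E[1\wedge\bar R|x,y].
$$

The densities $\pi q\alpha$ and $\pi q\bar\alpha$ are symmetric in $(x,y)$, being marginals of $\omega_0\wedge\omega_1$ and $\bar\omega_0\wedge\bar\omega_1$. By (3),

$$
\begin{aligned}
\mathcal E(P_{\rm aux},f)\ge\mathbb E_*\operatorname{Var}_W(f)&\ge\tfrac12\mathbb E_*\big[(W_0\wedge W_1)(f(x_0)-f(x_1))^2\big]\\
&=\frac{\mathbb E[\alpha\,(f(x)-f(y))^2]}{2(N+1)}.
\end{aligned}\tag{11}
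$$

**Good pairs.** Put $\eta:=\operatorname{Gap}(P_{\rm mar})/(8N)$. Fix $\nu\in(0,1/2]$ and set $L:=\log\{1/(\eta\nu)\}$. Call $(x,y)$ *good* if $\ell\le L$ and $\bar\alpha\ge\eta$.

Let $\nu\le\pi(B)\le1/2$. Applying the gap to $\mathbf 1_B$ and using (3) gives $\mathbb E[\bar\alpha\mathbf 1\{y\notin B\}|x\in B]\ge4\eta$. Markov's inequality gives $\mathbb P(\ell>L|x\in B)\le\eta$. Hence

$$
\mathbb P\big((x,y)\text{ is good},\ y\notin B\,\big|\,x\in B\big)\ge2\eta.\tag{12}
$$

Choose $b>0$ with $\mathbb P(Z>b)+e^{-b}<\eta$. By Lemma 1, a good pair must satisfy

$$
\ell-\bar\tau^2/2+b\bar\tau\ge-b.
$$

It follows that $\bar\tau\le\sqrt{2L}+C$. Since $\sigma^2\le\varepsilon\tau^2$, it also follows that $\ell-\tau^2/2+\tau Z\ge-b$ whenever $Z\ge b+\varepsilon\tau/2$.

Using $\tau\le\bar\tau/\sqrt{1-\varepsilon}$, every good pair satisfies

$$
\alpha\ge e^{-b}\,\mathbb P\Big(Z\ge C+\varepsilon\sqrt{\tfrac L{2(1-\varepsilon)}}\Big)\ge c_1\nu^{1/r}\tag{13}
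$$

for a constant $c_1>0$. The last step uses $1/r>\varepsilon^2/\{4(1-\varepsilon)\}$.

**A weak Poincaré inequality.** Let $J$ be the measure with density $\pi q\bar\alpha\,\mathbf 1\{\alpha\ge c_1\nu^{1/r}\bar\alpha\}$. It is symmetric and its marginals are at most $\pi$. By (12) and (13), with $c_0:=2\eta^2$,

$$
J(B\times B^{\mathrm c})\ge c_0(\pi(B)-\nu)\qquad\text{whenever }\pi(B)\le1/2.
$$

Write $\mathcal E_J(f):=\frac12\iint(f(x)-f(y))^2\,\mathrm dJ$. We follow the argument of Lawler and Sokal (1988). If $0\le g\le m$ and $\pi(g>0)\le1/2$, then integrating over the level sets of $g^2$ gives

$$
\begin{aligned}
c_0\{\pi(g^2)-\nu m^2\}&\le\tfrac12\iint|g(x)^2-g(y)^2|\,\mathrm dJ\\
&\le\{2\mathcal E_J(g)\pi(g^2)\}^{1/2}\le\tfrac{c_0}2\pi(g^2)+\mathcal E_J(g)/c_0.
\end{aligned}
$$

For $f$ with values in $[0,1]$, apply this to the positive and negative parts of $f$ minus a median. Together with (11), we obtain

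$$
\operatorname{Var}_\pi f\le2\nu+2c_0^{-2}\mathcal E_J(f)\le2\nu+C\nu^{-1/r}\mathcal E(P_{\rm aux},f).
$$

Taking $\nu=\operatorname{Var}_\pi f/4$ gives

$$
\mathcal E(P_{\rm aux},f)\ge c\,(\operatorname{Var}_\pi f)^{1+1/r}.\tag{14}
$$

**Positivity.** The operator $P_{\rm aux}$ is self-adjoint and positive. For $\chi=0$, this follows from

$$
\langle f,P_{\rm aux}g\rangle=\mathbb E_*\Big[\sum_kW_kf(x_k)\sum_nW_ng(x_n)\Big].
$$

For $\chi=1$, the update given $u$ is a multiple-try independence sampler (see Yang and Liu, 2023). With $w(z):=\pi(z)K(z,u)/M'(u,z)$ and $S:=\sum_{n\ge2}w(x_n)$, its stationary off-diagonal density is

$$
N\int\pi(x)K(x,u)\,\pi(y)K(y,u)\;\mathbb E\Big[\frac1{(w(x)\vee w(y))+S}\,\Big|\,u\Big]\mathrm du.
$$

This kernel is symmetric and positive semi-definite because

$$
\frac1{(w\vee w')+S}=\int_0^\infty\mathbf 1\{z\ge w\}\mathbf 1\{z\ge w'\}(z+S)^{-2}\,\mathrm dz.
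$$

The diagonal part is non-negative.

Let $V_n:=\operatorname{Var}_\pi(P_{\rm aux}^nf)$. Positivity and (14) give $V_{n+1}\le V_n-cV_n^{1+1/r}$. Thus $V_{n+1}^{-1/r}\ge V_n^{-1/r}+c/r$, which proves (5). ∎

### C.2 Proof of Part 2

We work without rescaling, so $h=1+1/N$.

**The marginal kernel.** By (2), $\bar w_n\propto e^{-x_n\bar x}$. Each proposal equals $-x/N$ plus Gaussian noise whose law does not depend on $x$. Hence $\bar x$ is a centred Gaussian whose law does not depend on $x$.

On the event $\{x\bar x>0\}$, the normalised weight of the reference tends to zero as $|x|\to\infty$. Therefore

$$
\limsup_{|x|\to\infty}\frac{\mathbb E[|\tilde x|\mid x]}{|x|}\le\frac12+\frac1{2N}<1.
$$

Compact sets are small because the weights are continuous and positive. This drift condition makes the chain geometrically ergodic. A reversible, geometrically ergodic chain has a positive spectral gap (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001).

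**The auxiliary kernel.** By (1), $\log R=(x-y)U$, where $U:=u+(h-1)(x+y)/2$. Given $x>0$,

$$
x-y\sim\mathrm N(hx,2h),\qquad U\sim\mathrm N\big(-h(h-1)x/2,\ h(h^2+1)/2\big).
$$

Put $\lambda:=(h-1)x/(h^2+1)\le hx/2$. On the event $\{x-y\ge hx/2\}$, we have $1\wedge R\le e^{\lambda U}$. By (3), the probability of leaving $x$ is at most

$$
N\big(e^{-hx^2/16}+\mathbb Ee^{\lambda U}\big)\le2Ne^{-x^2/(2r_0)},\qquad r_0:=\frac{2(h^2+1)}{h(h-1)^2}=4N^2+\frac{2N}{N+1}.
$$

On $B_n:=\{x\ge(2r_0\log(8Nn))^{1/2}\}$, this is at most $1/(4n)$. By reversibility,

$$
\operatorname{Var}_\pi(P_{\rm aux}^n\mathbf 1_{B_n})=\langle\mathbf 1_{B_n},P_{\rm aux}^{2n}\mathbf 1_{B_n}\rangle-\pi(B_n)^2\ge\pi(B_n)\{\tfrac12-\pi(B_n)\}=n^{-r_0+o(1)}.
$$

Since $r_0<4N^2+2$, the claim follows. ∎

## D Proof of Proposition 3

### D.1 Invariance

Let $\bar\pi$ be the law of all variables obtained by drawing $x_{1:T}\sim\pi$ and running Step 1 with the weights (1). Let $H_t$ consist of $u_{1:t}$, the particles up to time $t$, and the ancestor indices $a_{1:t-1}$. Define

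$$
\mathcal F_t:=\sigma(H_t,x_{t+1:T})\subseteq\mathcal F_t':=\sigma(H_t,x_{t+1:T},u_{t+1:T}).
$$

Along the reference path, $Q_sK_s=\mathrm N(x_s;u_s,h_sI)\,w_s^{k_s}$. The indices $k_{1:t-1}$ are determined by $(H_t,k_t)$. So the density of $(H_t,k_t,x_{t+1:T})$ is proportional to

$$
\prod_{s\le t}\Big[w_s^{k_s}\prod_n\mathrm N(x_s^n;u_s,h_sI)\prod_{n\ne k_s}W_{s-1}^{a_{s-1}^n}\Big]\prod_{s>t}Q_s(x_{s-1:s}).
$$

For $2\le s\le t$, the factor $w_{s-1}^{k_{s-1}}$ supplies the missing term $n=k_s$ in the product over ancestors, up to a function of $H_t$. Hence

$$
\bar\pi(k_t=i|\mathcal F_t)\propto W_t^i\,Q_{t+1}(x_t^i,x_{t+1}),
$$

with $Q_{T+1}\equiv1$. For $t<T$, conditioning on $\mathcal F_t'$ instead adds the factor $K_{t+1}(u_{t+1}|x_t^i,x_{t+1})$.

Let $S$ be the kernel which updates $k_T$ as in Step 2 and replaces the reference path by the corresponding lineage. It is $\bar\pi$-reversible. Let $\Pi_t$ redraw all variables from their conditional law given $\mathcal F_t$. Define $\Pi_t'$ likewise from $\mathcal F_t'$.

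The kernel $\Pi_t$ keeps $H_t$ and $x_{t+1:T}$, and draws $x_t$ as in Algorithm 2. Applying $S,\Pi_{T-1},\dots,\Pi_1$ in turn therefore produces the output of Algorithm 2. Each step preserves $\bar\pi$, which proves invariance. The same sequence with primes produces the output of Particle-aMALA.

### D.2 Comparison

On $L^2(\bar\pi)$, the operators $\Pi_t$ and $\Pi_t'$ are orthogonal projections. We use a telescoping estimate for products of projections, similar to that of Gao (2015).

For a function $f$ of the path, set $f_0:=f$, $f_t:=\Pi_tf_{t-1}$, $d_t:=f_{t-1}-f_t$ and $g:=f_{T-1}$. Define $f_t',d_t',g'$ in the same way from the $\Pi_t'$. Abbreviate the two Dirichlet forms as $\mathcal E_{\rm col}$ and $\mathcal E_{\rm aux}$.

Since $\mathcal E_{\rm col}=\|f\|^2-\langle f,Sg\rangle$ and $\|Sg\|\le\|g\|$, Pythagoras' theorem gives

$$
2\mathcal E_{\rm col}=\|f\|^2-\|Sg\|^2+\|f-Sg\|^2\ge\sum_{t<T}\|d_t\|^2+\|f-Sg\|^2.
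$$

Thus $b:=\sum_t\|d_t\|+\|f-Sg\|\le(2T\mathcal E_{\rm col})^{1/2}$. In the same way, $\sum_t\|d_t'\|\le(2T\mathcal E_{\rm aux})^{1/2}$.

The triangle inequality gives $\|f-f_t\|\le b$ and $\|f-Sf\|\le b$. Since $f_t$ is $\mathcal F_t'$-measurable,

$$
\|(I-\Pi_t')Sf\|\le\|Sf-f_t\|\le2b.
$$

Given $H_T$, the off-diagonal entries of $S$ are at least those of an independent draw from $W_T$. So the spectrum of $I-S$ lies in $\{0\}\cup[1,2]$, and $\langle f,f-Sf\rangle\le\|f-Sf\|^2$. As $d_t'$ lies in the range of $I-\Pi_t'$,

$$
\begin{aligned}
\mathcal E_{\rm aux}=\langle f,f-Sf\rangle+\sum_{t<T}\langle(I-\Pi_t')Sf,d_t'\rangle&\le2T\mathcal E_{\rm col}+4T(\mathcal E_{\rm col}\mathcal E_{\rm aux})^{1/2}\\
&\le(2T+8T^2)\,\mathcal E_{\rm col}+\tfrac12\mathcal E_{\rm aux}.
\end{aligned}
$$

Hence $\mathcal E_{\rm aux}\le20T^2\mathcal E_{\rm col}$. ∎

## E Proof of Proposition 4

Integration by parts shows that, under $\pi_t$,

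$$
\operatorname{Cov}(x_t,g_t)=-I.\tag{15}
$$

### E.1 Proof of Part 1

Fix the reference path and $u_{1:T}$. Let $\eta_t^N$ be the weighted empirical measure of the particles at time $t$. Define probability measures recursively by

$$
\eta_t(\mathrm dz)\propto\Big[\int\eta_{t-1}(\mathrm dx)\,Q_t(x,z)K_t(u_t|x,z)\Big]\mathrm dz.
$$

**Forward pass.** The gradients are affine, so their maximal norm over all pairs of particles is $O_{\mathbb P}(\sqrt{\log N})$. Also, $\bar x_t-u_t=O_{\mathbb P}(N^{-1/2})$. The ratio of the weights (2) and (1) therefore tends to one in probability, uniformly over the particles and their possible ancestors.

We claim that, for both algorithms, $\eta_t^N(f)\to\eta_t(f)$ in probability for every bounded measurable $f$. Given the past, the $N$ ancestor–proposal pairs are independent draws from $\eta_{t-1}^N\otimes\mathrm N(u_t,h_tI)$. The reference contributes $o(1)$ to averages.

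Truncate the weight $w$ from (1) at a level $m$. The average of $(w\wedge m)f$ converges by Chebyshev's inequality and induction on $t$. The average of the discarded weights has conditional mean $\eta_{t-1}^N(b_m)$, where

$$
b_m(x):=\int(w(x,z)-m)_+\,\mathrm N(\mathrm dz;u_t,h_tI)\le\int Q_t(x,z)K_t(u_t|x,z)\,\mathrm dz.
$$

The functions $b_m$ are uniformly bounded and decrease to zero. Letting $N\to\infty$ and then $m\to\infty$ proves the claim.

**Identification of the limit.** We show by induction that $\eta_t$ is the law of $x_t$ under $\pi_t$. If this holds at time $t-1$, or if $t=1$, then $\eta_t$ is the law of $x_t$ given $u_t$ under the Gaussian distribution $\pi_tK_t$. By (15),

$$
\operatorname{Cov}(x_t,u_t)=(v_t-h_t)I=0.
$$

Conditioning on $u_t$ therefore has no effect.

**Backward pass.** By (3), Step 2 differs in total variation from a draw from $\eta_T^N$ by at most the weight of the reference, which vanishes.

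Every subsequence has a further subsequence along which all $\eta_t^N$ converge weakly almost surely. Each $Q_{t+1}$ is bounded, continuous and positive. So whenever $z_N\to z$, the probability measure proportional to $\eta_t^N(\mathrm dx)Q_{t+1}(x,z_N)$ converges weakly to the one proportional to $\eta_t(\mathrm dx)Q_{t+1}(x,z)$. The latter is the exact backward kernel of $\pi$.

The law of the output therefore converges weakly to $\pi$. Integrating over $u_{1:T}$ gives $Pf\to\pi(f)$ pointwise for bounded continuous $f$, where $P$ is either kernel. Dominated convergence gives convergence in $L^2(\pi)$. Such $f$ are dense and the kernels are contractions, so this extends to all of $L^2(\pi)$. ∎

### E.2 Proof of Part 2

Write $h:=h_T$, and let $f$ be the first coordinate of $x_T+hg_T$. In stationarity, $(x,u)$ and $(\tilde x,u)$ have the same law. So both $f(x)$ and $f(\tilde x)$ are at mean-square distance $h$ from the first coordinate of $u_T$. Hence $\mathcal E(P_{\rm aux},f)\le2h$.

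Each coordinate of $g_T$ has variance equal to the conditional precision $1/\{v_T(1-\varrho^2)\}$. By (15),

$$
\operatorname{Var}_\pi f=v_T-2h+\frac{h^2}{v_T(1-\varrho^2)}\ge2h\{(1-\varrho^2)^{-1/2}-1\}.
$$

Dividing the two bounds proves the claim. ∎

## F Proof of Proposition 5

### F.1 The model

Let $S:=[0,p]$ and $I_j:=[j!,j!+1]$ for $j\ge3$. Fix a smooth function $\beta_0\colon\mathbb R\to(0,1]$ which equals one on $S$ and on every $I_j$, and equals $e^{-x^4}$ at distance at least one from all these intervals.

We choose five parameters in the following order: $L$ large, $\vartheta$ small, $\Gamma$ large, $\beta_1$ small, and $\beta_2\le\beta_1$ small. Each may depend on $N$, $p$ and the earlier choices. Put

$$
\mathcal C:=S\cup\{|x|\ge L\},\qquad\rho(x):=\operatorname{dist}(x,\mathcal C),\qquad J:=\{\rho\ge4\vartheta\}.
$$

The complement of $\mathcal C\cup J$ has Lebesgue measure $16\vartheta$.

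Take a smooth function $V$ with

$$
V=0\ \text{ on }\{\rho\le\vartheta\},\qquad V(x)=\tfrac12\Gamma^2-\Gamma^{3/2}+\Gamma x\ \text{ on }\{\rho\ge3\vartheta\}.
$$

Take a smooth function $\beta\colon\mathbb R\to(0,1]$ with

* $\beta=\beta_0$ on $\mathcal C$;
* $\beta=\beta_2$ on $\{\vartheta\le\rho\le3\vartheta\}$;
* $\beta\le\beta_1$ on $\{\rho\ge3\vartheta\}$, with equality on $J$.

The model is

$$
Q_1(x_1)=\gamma(x_1)e^{V(x_1)},\qquad Q_2(x_1,x_2)=\gamma(x_2)\beta(x_1).
$$

Under $\pi$, the two states are independent and $x_2\sim\mathrm N(0,1)$. Since $g_2=-x_2$ does not depend on $x_1$, we have $P_{\rm col}=P_{\rm aux}$. In all three algorithms, the backward pass selects a particle $z$ with probability proportional to its weight times $\beta(z)$.

If $h_1=1$, then $u_1\sim\mathrm N(V'(x_1),1)$. Up to additive constants, the time-one log-weights of a particle at $z$ are

$$
\begin{aligned}
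\log w&=V(z)+(V'(z)-z)\,u_1-\tfrac12V'(z)^2,\\
\log\bar w&=V(z)+(V'(z)-z)\,\bar x_1-\tfrac12V'(z)^2+\frac{(V'(z)-z)^2}{2(N+1)}.
\end{aligned}
$$

For $z\in J$ and bounded $u_1,\bar x_1$, as $\Gamma\to\infty$,

$$
\log w=-\Gamma^{3/2}+O(\Gamma),\qquad\log\bar w=\frac{\Gamma^2}{2(N+1)}-\Gamma^{3/2}+O(\Gamma).\tag{16}
$$

### F.2 Proof of Part 2

**The case $h_1=1$.** The unnormalised marginal $\gamma e^V\beta$ has mass at least $p/3$ on $S$. Its mass elsewhere is at most $\mathbb P(|Z|\ge L)+16\vartheta+\beta_1\sup e^V$. So $\pi(x_1\notin S)$ can be made arbitrarily small.

Given $x_1\in S$, the law of $u_1$ and of the time-one proposals does not depend on the five parameters. All $N$ proposals lie in $S$ with probability at most $(p\,\gamma(0))^N\le p^N/6$. Apart from this event and one of arbitrarily small probability, all proposals lie in $S\cup J$ and at least one lies in $J$.

In that case, (16) shows that the total normalised weight on $J$ tends to one as $\Gamma\to\infty$. By dominated convergence, all $N$ resampled ancestors then lie in $J$, up to a further event of arbitrarily small probability.

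When they do, (3) bounds the probability of changing $x_2$ by $\beta_1\sum_{n=1}^N\bar R_n$. Here the $\bar R_n$ are the marginal weight ratios for the one-step target $\gamma$. They are independent of the time-one variables and have mean one for every $h_2$. This contribution is therefore at most $N\beta_1$.

We can thus choose the parameters so that $\mathbb P(\tilde x_2\ne x_2)\le p^N/2$ for all $h_2$. Taking $f=\mathbf 1\{x_2>0\}$ gives $\operatorname{Gap}(P_{\rm mar})\le p^N$.

**The case $h_1\ne1$.** Let $x_1\in I_j$ and $j\to\infty$. The proposals equal $(1-h_1)j!+O_{\mathbb P}(1)$. With probability tending to one, they lie where $\beta(z)=e^{-z^4}$, whereas $\beta(x_1)=1$.

All time-one log-weights are $O_{\mathbb P}((j!)^2)$. The backward pass therefore retains $x_1$ with probability tending to one, uniformly on $I_j$. Taking $f=\mathbf 1\{x_1\in I_j\}$ gives $\operatorname{Gap}(P_{\rm mar})=0$. ∎

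### F.3 Proof of Part 1

Let $h_1=h_2=1$ and $P:=P_{\rm aux}$. Let $\mu$ be uniform on $S\times[0,1]$. We distinguish three cases.

**Case 1: $\rho(x_1)\le\vartheta$.** Here $u_1$ and $u_2$ are independent standard normals. With probability at least $1/9$, we have $|u_t|\le1$ and $u_tx_t\ge0$ for $t=1,2$. Condition on such values. The reference then has unnormalised weights $e^{-x_1u_1}\le1$ and $\beta(x_1)e^{-x_2u_2}\le1$.

For $L$ large and $\vartheta$ small, a time-one proposal misses $J$ with probability at most $1/N$. So one proposal falls in $\mathrm dz\subset S$, and all the others in $J$, with probability at least $cN\,\mathrm dz$.

The proposal in $S$ has weight at least $1/e$. By (16), those in $J$ each have weight at most $1/N$ for $\Gamma$ large. The normalised weight of the proposal in $S$ is thus at least $1/7$. Since $\beta\le1$ with equality on $S$, its backward-sampling probability is also at least $1/7$, whatever happens at time two.

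A time-two proposal $z'\sim\mathrm N(u_2,1)$ has weight at most $e^{-z'u_2}$, with equality if its ancestor is the proposal in $S$. This bound has mean $e^{-u_2^2/2}\le1$. By (3) and Jensen's inequality, $\tilde x_2$ has density at least

$$
\frac N7\,\gamma(2)\,\frac{e^{-1}}{N+e}\ge c
$$

on $[0,1]$. Altogether, $P(x,\cdot)\ge cNp\,\mu$ with an absolute constant $c$.

**Case 2: $\rho(x_1)\ge3\vartheta$.** Now $u_1\sim\mathrm N(\Gamma,1)$. For $\Gamma$ large, $u_1$ and all time-one proposals lie in $[L,2\Gamma]$ with probability at least $3/4$.

On this event, the ratio of the backward weight of the reference to that of any proposal is at most $C'\beta_1$, where $C'$ does not depend on $\beta_1$ or $\beta_2$. For $\beta_1$ small, $\tilde x_1\in\mathcal C$ with probability at least $1/2$.

**Case 3: $\vartheta<\rho(x_1)<3\vartheta$.** This set is bounded, and so is $V'$. For $\vartheta$ small, with probability at least $3/4$, all time-one proposals lie in $\mathcal C\cup J$ and, together with $u_1$, in a compact set which does not depend on $\beta_2$.

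The corresponding ratio is then at most $C''\beta_2$, where $C''$ does not depend on $\beta_2$. For $\beta_2$ small, $\tilde x_1\in\mathcal C\cup J$ with probability at least $1/2$.

**Combining the cases.** We have shown that $(P+P^2+P^3)(x,\cdot)\ge cNp\,\mu$ for every $x$. By stationarity and the triangle inequality, $\mathcal E(P^j,f)\le j^2\mathcal E(P,f)$. Therefore

$$
14\,\mathcal E(P,f)\ge\sum_{j=1}^3\mathcal E(P^j,f)\ge\frac{cNp}2\iint(f(x)-f(x'))^2\,\pi(\mathrm dx)\,\mu(\mathrm dx')\ge\frac{cNp}2\operatorname{Var}_\pi f.
$$

This proves that $\operatorname{Gap}(P_{\rm aux})\ge cNp$. ∎
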